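# The price of momentum in factored gradient descent: a sharp initialization radius for matrix sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to the solution Accelerated Procrustes Flow must start, as a function of its momentum parameter $\mu$. Let $\kappa$ and $\tau$ be the condition numbers of the objective and of the rank-$r$ solution $X^\star$, and put $\nu=(1-\mu)\sqrt\tau$.
$i)$ The method converges linearly to $X^\star$, with no error floor, from within relative distance $c\min\{1,\nu\}/\sqrt\kappa$.
$ii)$ In the worst case over $r$ and $\tau$, this radius is optimal up to an absolute constant for every RIP constant $\delta\ge 1/10$.
$iii)$ For $\delta>1/2$ the failure is robust: an open set of starting points at relative distance $O(\nu/\sqrt\kappa)$ is carried to a spurious local minimum.
$iv)$ Consequently, replacing $\tau$ by $\sqrt\tau$ in the iteration count is free, while also replacing $\kappa$ by $\sqrt\kappa$ shrinks the radius from order $\kappa^{-1/2}$ to order $\kappa^{-1}$.

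---

Ajayi et al. [2] added constant Nesterov momentum to factored gradient descent and proved local linear convergence up to an error $O(\mu)$. Their theorem takes $\mu\le 1/2000$. Their experiments take much larger values, with the same initialization as the plain method. Later work has concentrated on the convergence rate. We ask a different question: *is a starting point that is good enough without momentum still good enough with it?*

There is a reason for doubt. A small displacement in a stiff direction can store enough loss to cross every barrier in the soft directions. Gradient descent dissipates this loss quickly, whereas momentum retains it. The issue is whether the factorized objective can transfer it to the soft directions before friction removes it.

We determine when it can.

- **Below a threshold, it cannot.** We give a Lyapunov function for the unmodified algorithm whose initial value is exactly the squared distance to the solution, however large the initial loss is. It covers every $\mu\in[0,1)$, every rank, every $\tau$ and every RIP constant below one.
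- **Above the threshold, it can.** We construct instances in which oscillations pass down a chain of resonances, from large singular values to small ones, gaining amplitude at each link. With the usual accelerated tuning and large $\kappa$, the algorithm is trapped from starting points at which plain gradient descent recovers $X^\star$.

The results have limits. The hard instances use designed sensing maps, and their rank and condition number $\tau$ are large and not explicit. The two bounds differ by a factor $1/\delta$ as $\delta\to0$. We treat only constant momentum and noiseless data.

## 1. Setup

Let $\mathbb S^n$ denote the symmetric $n\times n$ matrices. An *instance* consists of a matrix $X^\star=U^\star U^{\star\top}$ of rank $r$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$. We extend $\mathcal A$ to all square matrices by $\mathcal A(X)=\mathcal A(\operatorname{sym}X)$.

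**Definition 1 (RIP).** The instance has RIP constant $\delta\in(0,1)$ if
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta)\|X\|_F^2$$
for all $X\in\mathbb S^n$ of rank at most $2r$.

Given $y=\mathcal A(X^\star)$, the objective on $\mathbb R^{n\times r}$ and its gradient are
$$F(U)=\tfrac14\|\mathcal A(UU^\top)-y\|_2^2,\qquad \nabla F(U)=\mathcal A^\dagger\big(\mathcal A(UU^\top)-y\big)U .$$

## 2. Accelerated Procrustes Flow and Main Results

**Preliminaries.** Write $\sigma_j=\sigma_j(X^\star)$ and
$$\kappa=\frac{1+\delta}{1-\delta},\qquad \tau=\frac{\sigma_1}{\sigma_r},\qquad \nu=(1-\mu)\sqrt\tau,\qquad \operatorname{dist}(U)=\min_{R\in O(r)}\|U-U^\star R\|_F .$$

**The algorithm.** We use the recursion and step size of [2]. For $\mu\in[0,1)$ and $Z_0=U_0$,
$$U_{i+1}=Z_i-\eta\nabla F(Z_i),\qquad Z_{i+1}=U_{i+1}+\mu(U_{i+1}-U_i),\tag{1}$$
$$\eta=\frac1{4\big((1+\delta)\|U_0U_0^\top\|_2+\|\mathcal A^\dagger(\mathcal A(U_0U_0^\top)-y)\|_2\big)}.\tag{2}$$

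**Main theorems.**

**Theorem 1 (Convergence).** *There is an absolute constant $c>0$ with the following property. On any instance with RIP constant $\delta$, and for any $\mu\in[0,1)$, if*
$$\operatorname{dist}(U_0)\le c\,\frac{\min\{1,\nu\}}{\sqrt\kappa}\,\sigma_r^{1/2},$$
*then for all $i\ge0$,*
$$\operatorname{dist}(U_i)^2\le 2\Big(1-c\min\Big\{1-\mu,\ \frac1{(1-\mu)\kappa\tau}\Big\}\Big)^i\operatorname{dist}(U_0)^2 .$$

**Theorem 2 (Failure).** *Fix $\delta\in(0,1)$ and $\nu>0$. For every sufficiently large $\tau$ there is an instance with RIP constant $\delta$ and $\sigma_1/\sigma_r=\tau$ on which the algorithm with $\mu=1-\nu/\sqrt\tau$ behaves as follows in the region*
$$\operatorname{dist}(U_0)<\frac{100\,\nu}{\delta\sqrt\kappa}\,\sigma_r^{1/2}.$$

*$i)$ For some $U_0$, the matrices $U_iU_i^\top$ do not converge to $X^\star$.*

*$ii)$ If $\delta>1/2$, then for a nonempty open set of $U_0$ they converge to $\bar U\bar U^\top$, where $\bar U$ is a local minimizer of $F$ and $\|\bar U\bar U^\top-X^\star\|_F\ge\sigma_r$.*

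Let $\varrho(\delta,\nu)$ be the supremum of the numbers $\rho$ for which $\operatorname{dist}(U_0)\le\rho\,\sigma_r^{1/2}$ guarantees $U_iU_i^\top\to X^\star$. The guarantee must hold on every instance with RIP constant $\delta$, whenever $(1-\mu)\sqrt\tau=\nu$.

**Corollary 1 (Initialization radius).** *For all $\delta\in(0,1)$ and $\nu>0$,*
$$\frac{c\min\{1,\nu\}}{\sqrt\kappa}\ \le\ \varrho(\delta,\nu)\ \le\ \frac{\min\{3,\,100\nu/\delta\}}{\sqrt\kappa}.$$

For $\delta\ge1/10$ this gives the following trade-off.

| $1-\mu$ | Iterations to halve the error | Worst-case relative radius |
|---|---|---|
| $1$ | $O(\kappa\tau)$ | $\Theta(\kappa^{-1/2})$ |
| $\tau^{-1/2}$ | $O(\kappa\sqrt\tau)$ | $\Theta(\kappa^{-1/2})$ |
| $(\kappa\tau)^{-1/2}$ | $O(\sqrt{\kappa\tau})$ | $\Theta(\kappa^{-1})$ |

One mechanism explains both theorems. The velocity of the factor has, up to a small remainder, the form $SU$ with $S$ symmetric. As $U$ moves, $S$ acquires a quadratic correction $S^2$. Expressing that correction through the measurements can magnify it by $\sqrt\kappa$. Theorem 1 shows that friction absorbs the correction below the threshold. Theorem 2 uses it to make fast oscillations drive slower ones.

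**Remark 1.** The last row cannot be reached with less momentum. Take $X^\star$ diagonal, and give its $(r,r)$ entry weight $1-\delta$ in $\|\mathcal A(\cdot)\|_2^2$ and all other entries weight one. The linearization of (1) in that coordinate has characteristic roots satisfying
$$(1-z_1)(1-z_2)=\tfrac1{2\kappa\tau},\qquad (1-z_1)+(1-z_2)\ge1-\mu .$$
One root therefore has modulus at least $1-1/((1-\mu)\kappa\tau)$. A linearized rate $1-\Omega((\kappa\tau)^{-1/2})$ forces $\nu=O(\kappa^{-1/2})$.

**Remark 2.** Part $ii)$ cannot extend to $\delta<1/2$, where there are no spurious local minima [16].

## 3. Related Work

Without momentum, Tu et al. [13] obtain a constant relative radius under a small RIP constant. The radius in [2] is $1/(10^3\sqrt{\kappa\tau})$, under $\delta\le1/10$ and $\tau\le50$. The follow-up [8] retains the $O(\mu)$ error. Li and Lin [9] and Zhou, Cao and Gu [19] prove acceleration for modified methods that constrain the iterates. The relative radius in [9] is $O(\kappa^{-1}\tau^{-3/2})$.

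Near a manifold of minimizers, Kassing and Weissmann [7] and Feng and Yuan [5] prove accelerated rates for unmodified momentum methods. Their results have no error floor, but the neighborhoods are not quantified. Gupta and Wojtowytsch [6] work on a sublevel set in continuous time, and assume an affine solution set in discrete time.

The closest result is that of Liu et al. [11]. For heavy ball on strongly convex functions with Lipschitz Hessian, they show that the attraction radius is proportional to $1-\mu$, with the curvature bounds held fixed. Their obstruction is an attracting cycle. Here the loss is restricted to matrix sensing, the constants are uniform in both condition numbers, and the failing runs dissipate energy at every step.

Several ingredients are borrowed.

- The two-dimensional examples are of the kind found in [17, 18].
- Symmetric velocity matrices appear in accelerated Gaussian flows [15], and reflect the angular momentum law of [12].
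- Lemma 3 uses a relative perturbation argument for polar factors, as in [10].
- The cross term in our Lyapunov function is the usual device of hypocoercivity [14].
- The construction relies on classical averaging [3]. It is inspired by the generation of controls through quadratic interactions [1] and by resonant cascades in dispersive equations [4].

## 4. Conclusion

For constant momentum, the worst-case initialization radius is governed by $(1-\mu)\sqrt\tau$. Momentum costs nothing until this number falls below one, and the radius then shrinks in proportion to it. The sharp radius at fixed rank or fixed $\tau$, and for random sensing maps, is not determined here.

## References

[1] A. Agrachev, A. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.*, 2005.

[2] T. Ajayi, D. Mildebrath, A. Kyrillidis, G. Kollias, S. Ubaru, K. Bouchard. Provably convergent acceleration in factored gradient descent with applications in matrix sensing. arXiv:1806.00534.

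[3] N. Bogoliubov, Y. Mitropolsky. *Asymptotic Methods in the Theory of Non-linear Oscillations.* 1961.

[4] J. Colliander, M. Keel, G. Staffilani, H. Takaoka, T. Tao. Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation. *Invent. Math.*, 2010.

[5] Z. Feng, H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516.

[6] K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395.

[7] S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv:2410.16849.

[8] J. L. Kim, G. Kollias, A. Kalev, K. X. Wei, A. Kyrillidis. Fast quantum state reconstruction via accelerated non-convex programming. arXiv:2104.07006.

[9] H. Li, Z. Lin. Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.

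[10] R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 1997.

[11] K. Liu, Q. Wu, Z. Sun, M. Chen, S. Li, B. Qu. Sharp initialization guarantees for the heavy-ball method. arXiv:2610.10369.

[12] S. Marcotte, R. Gribonval, G. Peyré. Keep the momentum: conservation laws beyond Euclidean gradient flows. *ICML*, 2024.

[13] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[14] C. Villani. *Hypocoercivity.* Mem. Amer. Math. Soc., 2009.

[15] Y. Wang, W. Li. Accelerated information gradient flow. *J. Sci. Comput.*, 2022.

[16] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790.

[17] R. Y. Zhang, C. Josz, S. Sojoudi, J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? *NeurIPS*, 2018.

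[18] R. Y. Zhang, S. Sojoudi, J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR*, 2019.

[19] D. Zhou, Y. Cao, Q. Gu. Accelerated factored gradient descent for low-rank matrix factorization. *AISTATS*, 2020.

## A. Supporting lemmata

### A.1 Lemmata for Theorem 1

Here and in Appendix B we normalize $\mathcal A$ so that
$$\kappa^{-1}\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le\|X\|_F^2$$
on symmetric matrices of rank at most $2r$. Put $\lambda=\sigma_r/\kappa$. The symbols $C$ and $\lesssim$ refer to absolute constants.

For a vector, $|\cdot|$ is the Euclidean norm. For a matrix, $|Y|$ is the Euclidean norm of its $r$ largest singular values. Equivalently,
$$|Y|=\max\{\langle Y,W\rangle:\operatorname{rank}W\le r,\ \|W\|_F\le1\}.$$
This norm equals $\|Y\|_F$ when $\operatorname{rank}Y\le r$. It satisfies
$$\|Y\|_2\le|Y|,\qquad |AYB|\le\|A\|_2|Y|\|B\|_2,\qquad|\mathcal A^\dagger(p)|\le|p| .$$
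For $z,Z\in\mathbb R^{n\times r}$, expanding the squares gives
$$\|\operatorname{sym}(zZ^\top)\|_F^2+|\operatorname{skew}(Z^\top z)|^2=\tfrac12|zZ^\top|^2+\tfrac12|Z^\top z|^2.\tag{3}$$

**Lemma 1.** *For $S\in\mathbb S^n$ and $Z\in\mathbb R^{n\times r}$ there is $\pi\in\mathbb R^m$ with $\mathcal A^\dagger(\pi)Z=SZ$ and $|\pi|\le\sqrt{2\kappa}\,|S|$.*

*Proof.* Since $\operatorname{sym}(zZ^\top)$ has rank at most $2r$,
$$|\langle SZ,z\rangle|\le\sqrt2\,|S|\,\|\operatorname{sym}(zZ^\top)\|_F\le\sqrt{2\kappa}\,|S|\,|\mathcal A(zZ^\top)|.$$
Thus $\mathcal A(zZ^\top)\mapsto\langle SZ,z\rangle$ is a well-defined linear functional on a subspace of $\mathbb R^m$. Let $\pi$ represent it. ∎

Let $\mathcal H=\{z:U^{\star\top}z\text{ is symmetric}\}$.

**Lemma 2.** *There is a linear map $q:\mathbb R^{n\times r}\to\mathbb R^m$ with $\langle q(v),\mathcal A(zU^{\star\top})\rangle=\langle v,z\rangle$ for all $z\in\mathcal H$, and*
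$$|q(v)|\le\sqrt{2/\lambda}\,|v|,\qquad |q(\mathcal A^\dagger(t)U^\star)|\le|t|,$$
$$|q(YU^\star)|\le\sqrt{2\kappa}\,|Y|,\qquad |q(U^\star K)|\le\sqrt{2\kappa}\,|\operatorname{sym}K|.$$

*Proof.* For $z\in\mathcal H$, identity (3) bounds each of $\sigma_r^{1/2}|z|$, $|zU^{\star\top}|$ and $|U^{\star\top}z|$ by $\sqrt{2\kappa}\,|\mathcal A(zU^{\star\top})|$. Let $q(v)$ be the representing vector in the subspace $\mathcal A(\mathcal HU^{\star\top})$. Then
$$|q(v)|=\max\{\langle v,z\rangle:z\in\mathcal H,\ |\mathcal A(zU^{\star\top})|\le1\},$$
which gives all four bounds. ∎

Suppose $\operatorname{dist}(Z)\le\sqrt\lambda/10$. Let $x(Z)=ZQ-U^\star$, where $Q$ is the optimal rotation. Then $x(Z)\in\mathcal H$, and $|x(Z)u|\le\frac1{10}|U^\star u|$ for all $u\in\mathbb R^r$. Hence $U^{\star\top}ZQ\succeq\frac9{10}U^{\star\top}U^\star$, and $Q$ is unique.

**Lemma 3.** *Let $Z'=(I-T)Z$, where $T=\mathcal A^\dagger(t)+\Xi$ and $|T|\le1/(2\sqrt\kappa)$. If $\operatorname{dist}(Z)$ and $\operatorname{dist}(Z')$ are at most $\sqrt\lambda/10$, then*
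$$|q(x(Z'))-q(x(Z))|\lesssim|t|+\sqrt\kappa\,|\Xi|.$$

*Proof.* Rotate both matrices so that $Z=U^\star+x$ and $Z'Q=U^\star+x'$, with $x=x(Z)$ and $x'=x(Z')$. Put
$$M=U^{\star\top}Z,\qquad M'=U^{\star\top}Z'Q,\qquad K=Q-I.$$
Both $M$ and $M'$ are symmetric and at least $\frac9{10}U^{\star\top}U^\star$. Also $ZQ=(I-T)^{-1}(U^\star+x')$. So the matrices $U^\star M^{-1/2}$, $ZM^{-1/2}$, $U^\star M'^{-1/2}$ and $ZQM'^{-1/2}$ have spectral norm $O(1)$.

The symmetry of $M$ and $M'$ gives
$$MK+KM'=U^{\star\top}TZQ-Z^\top T^\top U^\star=M^{1/2}YM'^{1/2},\qquad|Y|\lesssim|T|.$$
In eigenbases of $M$ and $M'$ this reads $K_{jk}=Y_{jk}\sqrt{m_jm'_k}/(m_j+m'_k)$. Hence $|K|\lesssim|T|$.

Orthogonality of $Q$ gives $\operatorname{sym}K=-\frac12K^\top K$. Now apply Lemma 2 to each term of
$$x'-x=U^\star K+xK-TU^\star-T^2(I-T)^{-1}U^\star-T(I-T)^{-1}x'.$$
The third term contributes at most $|t|+\sqrt{2\kappa}|\Xi|$. The others contribute $O(|T|+\sqrt\kappa|T|^2)=O(|T|)$, and $|T|\le|t|+|\Xi|$. ∎

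### A.2 Lemmata for Theorem 2

We specify a sensing map through the quadratic form $\mathcal Q(E)=\|\mathcal A(E)\|_2^2$ on $\mathbb S^n$. Any form with spectrum in $[1-\delta,1+\delta]$ comes from a map with RIP constant $\delta$. With $E=UU^\top-X^\star$ and $G=\frac12\nabla\mathcal Q(E)$,
$$\nabla F(U)=GU,\qquad\nabla^2F(U)[D,D]=\tfrac12\mathcal Q(DU^\top+UD^\top)+\langle G,DD^\top\rangle.\tag{4}$$

A *trap* is a set $\mathcal T=\bar U\cdot SO(r)$, where $\bar U$ is a critical point of rank $r$ whose Hessian is positive semidefinite with kernel $\{\bar UK:K^\top=-K\}$. By Taylor's formula, $F>F(\bar U)$ and $\nabla F\ne0$ at all points near $\mathcal T$ but outside it. The two components of the solution set are traps.

Fix $\gamma>0$. We consider the flow
$$\ddot U+\gamma\dot U+\nabla F(U)=H(t)U,\tag{5}$$
where the *force* $H$ is symmetric, continuous and integrable. Unless stated otherwise, solutions start at rest at time zero. A solution is *captured* by $\mathcal T$ if $(U,\dot U)\to\mathcal T\times\{0\}$.

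**Lemma 4.** *(a) Every bounded solution of (5) satisfies $\dot U\to0$ and $\nabla F(U)\to0$.*

*(b) Let $\mathcal N$ be a neighborhood of $\mathcal T\times\{0\}$. If $(U,\dot U)$ starts close enough to $\mathcal T\times\{0\}$, and $\int\|H\|_F$ over the ensuing time interval is small enough, then it stays in $\mathcal N$ on that interval. If the interval is infinite, the solution is captured.*

*Proof.* The energy $F(U)+\frac12\|\dot U\|_F^2$ has derivative $-\gamma\|\dot U\|_F^2+\langle HU,\dot U\rangle$. In (a), $\dot U$ is therefore square integrable. It is also uniformly continuous, so it tends to zero. Integrating (5) over $[t,t+1]$ then gives $\nabla F(U)\to0$.

In (b), shrink $\mathcal N$ to a compact neighborhood with no other equilibria, on whose boundary the energy exceeds $F(\bar U)$. The solution cannot gain enough energy to reach that boundary, and (a) applies. ∎

**Lemma 5 (Averaging [3]).** *Consider $\dot z=\sum_f e^{\mathrm if\Omega t}R_f(z,t)$, with finitely many real frequencies $f$. Suppose the $R_f$ and their first derivatives are bounded for bounded $z$, uniformly in $t$. Let a solution of $\dot z=R_0(z,t)$ have norm at most $M$ on an interval of length $T$. For $\Omega\ge\Omega_0(M,T)$, the solution of the full equation with the same initial value stays within $C(M,T)/\Omega$ of it.*

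*Proof.* Subtract $\sum_{f\ne0}e^{\mathrm if\Omega t}R_f/(\mathrm if\Omega)$ from $z$ and apply Gronwall's inequality. ∎

We will use the envelopes
$$A_j(t)=e^{-\gamma t/2}\big(1-e^{-\gamma t/2}\big)^{2^j-1},\qquad j\ge0.$$
For $j\ge1$ they satisfy
$$A_j(0)=0,\qquad\dot A_j+\tfrac\gamma2A_j=\tfrac\gamma2(2^j-1)A_{j-1}^2.\tag{6}$$

**Lemma 6 (Steering).** *Let $n=2$, $r=1$, $U^\star=e_1$, and let $\{\bar u\}$ be a trap. There are $B_1,\dots,B_\ell\in\mathbb S^2$ with the following property. For every large $N$ there are real $\omega_1,\dots,\omega_\ell$ such that the solution from $e_1$ with force*
$$4^NA_N(t)^2\sum_k\cos(\omega_kt)B_k$$
*is captured by $\{\bar u\}$.*

*Proof.* Take a smooth path $u(t)\ne0$ that equals $e_1$ for $t\le0$ and $\bar u$ for $t\ge1$. Put $f=\ddot u+\gamma\dot u+\nabla F(u)$. The path solves (5) with the compactly supported force
$$H_0=\frac{fu^\top+uf^\top}{|u|^2}-\frac{\langle f,u\rangle\,uu^\top}{|u|^4}.$$
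Apply Lemma 4(b) before time $0$ and after time $1$, and Gronwall's inequality in between. This shows that every force close enough to $H_0$ in $L^1$ leads from $e_1$ to capture by $\{\bar u\}$, uniformly over starting times $t\le0$.

Put $t_N=2N\log2/\gamma$ and $s=e^{-\gamma t/2}$. For $t\ge-t_N$ and $N\ge1$,
$$4^NA_N(t+t_N)^2=s^2(1-s2^{-N})^{2^{N+1}-2}\le s^2e^{-s}.$$
The right side is integrable in $t$, and the left side converges to $g(t)=s^2e^{-2s}>0$.

The functions $g(t)\cos(\omega t+\phi)$ span a dense subspace of $L^1(\mathbb R)$. Indeed, if a bounded function $k$ annihilates them, then $gk$ has zero Fourier transform. So we can approximate $H_0$ by a finite sum $g(t)\sum_k\cos(\bar\omega_kt+\phi_k)B_k$.

Choose $\omega_k$ within $2\pi/t_N$ of $\bar\omega_k$ with $\omega_kt_N\equiv\phi_k\pmod{2\pi}$. Shift time by $t_N$ and apply dominated convergence. ∎

**Adding a stage.** The next construction enlarges an instance so that the new coordinates generate a prescribed force. Its data are matrices $B_1,\dots,B_\ell\in\mathbb S^n$, real numbers $\omega_1,\dots,\omega_\ell$, a coupling $\alpha>0$, a number $\zeta\in(0,1)\setminus\{\frac12\}$ and a large $\Omega$. Set $\omega_0=0$.

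Add $\ell+2$ rows and columns to both $X$ and $U$, indexed by $*,0,1,\dots,\ell$. In the new block, define the orthonormal matrices
$$B'_k=\frac{e_*e_k^\top+e_ke_*^\top}{\sqrt2}\quad(0\le k\le\ell),\qquad S_k=\frac{e_0e_k^\top+e_ke_0^\top}{\sqrt2}\quad(1\le k\le\ell).$$
The new solution is $U^\star\oplus\frac\Omega{\sqrt2}I$, and the new form is
$$\mathcal Q'\begin{pmatrix}E&C\\C^\top&E'\end{pmatrix}=\mathcal Q(E)+\sum_{k=1}^\ell h_k^2+\sum_{k=0}^\ell\Big(1+\frac{2\omega_k}\Omega\Big)\langle B'_k,E'\rangle^2+\|E'_\perp\|_F^2+2\|C\|_F^2.\tag{7}$$
Here $h_k=\alpha\langle B_k,E\rangle+\zeta\langle S_k,E'\rangle$, and $E'_\perp$ is the part of $E'$ orthogonal to all $B'_k$ and $S_k$.

**Lemma 7.** *Let $\bar U$ generate a trap $\mathcal T$, and put*
$$\bar W=\Big(\tfrac{\Omega^2}2I-\tfrac\alpha\zeta\sum_k\langle B_k,\bar U\bar U^\top-X^\star\rangle S_k\Big)^{1/2}.$$
*For large $\Omega$, the matrix $\bar U\oplus\bar W$ generates a trap $\mathcal T'$ of the new instance.*

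*Proof.* All the added squares in (7) vanish at this point. So its matrix $G$ is $\bar G\oplus0$, where $\bar G$ is the old one, and the point is critical.

Rotational directions lie in the kernel of the Hessian. Since $\bar W$ is invertible, every direction equals $\left(\begin{smallmatrix}D_1&D_2\\0&D_3\end{smallmatrix}\right)$ modulo a rotational one. By (4), the Hessian in this direction is
$$\nabla^2F(\bar U)[D_1,D_1]+\|D_2\bar W\|_F^2+\langle\bar G,D_2D_2^\top\rangle$$
plus half of the remaining added squares, linearized.

For large $\Omega$ the total is nonnegative. It vanishes only if $D_2=0$, $D_1$ is rotational, and $D_3\bar W+\bar WD_3^\top=0$. The direction is then rotational. ∎

**Lemma 8 (One stage).** *Let $\varphi_0,\dots,\varphi_\ell$ be finite sums of decaying complex exponentials, and let $b_0,\dots,b_\ell$ be real. Define $\Gamma=\alpha/(2\sqrt2\,\zeta)$ and*
$$\dot\psi_k=(\mathrm i\omega_k-\gamma/2)\psi_k+\varphi_k,\qquad\psi_k(0)=\mathrm ib_k.\tag{8}$$
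*Suppose that, in the old instance, the solution from $U^\star$ with force*
$$H=\Gamma\sum_{k=1}^\ell\operatorname{Re}(\overline{\psi_0}\psi_k)B_k$$
*is captured by $\mathcal T$. Put*
$$H'=\sum_{k=0}^\ell2\operatorname{Re}(e^{\mathrm i\Omega t}\varphi_k)B'_k,\qquad W_0=\Big(\tfrac{\Omega^2}2I+\Omega\sum_{k=0}^\ell b_kB'_k\Big)^{1/2}.$$
*Then, for all large $\Omega$, the solution of the new instance from $U^\star\oplus W_0$ with force $0\oplus H'$ is captured by $\mathcal T'$.*

*Proof.* **Change of variables.** The solution stays block diagonal, say $U\oplus W$. We seek $W$ through
$$\dot W=VW,\qquad WW^\top=\tfrac{\Omega^2}2I+\Omega Y,$$
with $V$ and $Y$ symmetric and $V(0)=0$. The equations become
$$\ddot U+\gamma\dot U+\nabla F(U)=-\alpha\sum_kh_kB_kU,$$
$$\dot Y=\Omega V+VY+YV,\qquad\dot V=-G'-\gamma V-V^2+H'.$$
Here $F$ is the old loss, and
$$G'=\zeta\sum_kh_kS_k+\sum_k(\Omega+2\omega_k)\langle B'_k,Y\rangle B'_k+\Omega Y_\perp .$$
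Conversely, a solution of these equations yields the solution of (5) by solving $\dot W=VW$, and then $\det W>0$.

Put $s_k=\langle S_k,V\rangle$. The equation for $V$ gives $-\zeta h_k=\dot s_k+\gamma s_k+\langle S_k,V^2\rangle$. With $\Sigma=\frac\alpha\zeta\sum_ks_kB_k$ and $P=\dot U-\Sigma U$, we obtain
$$\dot U=P+\Sigma U,\qquad\dot P=-\gamma P-\nabla F(U)+\frac\alpha\zeta\sum_k\langle S_k,V^2\rangle B_kU-\Sigma(P+\Sigma U).\tag{9}$$

Complete the $B'_k$ and $S_k$ to an orthonormal basis $\{J\}$ of $\mathbb S^{\ell+2}$. Let $f_J=\zeta$ when $J$ is some $S_k$, and $f_J=1$ otherwise. Set
$$z_J=e^{-\mathrm if_J\Omega t}\big(\langle J,V\rangle+\mathrm if_J\langle J,Y\rangle\big).$$
This removes all terms proportional to $\Omega$. The system for $(U,P,z)$ now has the form in Lemma 5, and its initial value does not depend on $\Omega$.

**The averaged system.** In the equation for $z_J$, the terms quadratic in $(V,Y)$ have frequencies $-f_J\pm f_{J'}\pm f_{J''}$. None is zero, because $\zeta\in(0,1)\setminus\{\frac12\}$. The terms involving $U$ have frequency $-\zeta$. Thus the averaged equation is (8) when $J=B'_k$, and $\dot z_J=-\frac\gamma2z_J$ otherwise. The average of (9) is the old flow (5), with a symmetric force quadratic in $z$.

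For our initial data, the averaged solution has $z_{B'_k}=\psi_k$ and all other $z_J=0$. If $V=\sum_kv_kB'_k$, then $\langle S_k,V^2\rangle=v_0v_k/\sqrt2$. With $v_k=\operatorname{Re}(e^{\mathrm i\Omega t}\psi_k)$, the average of this quantity is $\operatorname{Re}(\overline{\psi_0}\psi_k)/(2\sqrt2)$. The averaged force is therefore exactly $H$, and the averaged solution tends to $\mathcal K=\mathcal T\times\{0\}\times\{0\}$.

**Infinite time.** By Lemma 4(b), the compact set $\mathcal K$ is asymptotically stable for the autonomous averaged system with $\varphi=0$. Given a small $\epsilon_1$, choose $\epsilon_2\le\epsilon_1$ and $T$ so that solutions of that system starting within $\epsilon_2$ of $\mathcal K$ stay within $\epsilon_1$, and lie within $\epsilon_2/2$ after time $T$.

Next choose $t_0$ so large that two conditions hold. First, our averaged solution is within $\epsilon_2/2$ of $\mathcal K$ at $t_0$. Second, after $t_0$ the term $\varphi$ moves the solutions just described by at most $\epsilon_2/4$ over any interval of length $T$.

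For large $\Omega$, Lemma 5 and induction place the true solution within $\epsilon_2$ of $\mathcal K$ at every time $t_0+jT$, and within $2\epsilon_1$ for all $t\ge t_0$. It is therefore bounded. By Lemma 4(a), its velocity tends to zero and its limit points are critical.

At such a limit point $WW^\top\succeq\frac{\Omega^2}4I$, so $G'W=0$ forces $G'=0$. Then all $h_k$ vanish and $\nabla F(U)=0$. For small $\epsilon_1$ this gives $U\in\mathcal T$ and $WW^\top=\bar W^2$. Since $\det W>0$, the limit point lies in $\mathcal T'$. ∎

## B. Detailed proof of Theorem 1

For small $c$, rule (2) gives $\frac18\le\eta(1+\delta)\sigma_1\le\frac13$. Divide $\mathcal A$ by $\sqrt{1+\delta}$ and multiply all factors by $\sqrt{\eta(1+\delta)}$. We are then in the normalization of Section A.1, with $\eta=1$ and $\sigma_1\in[\frac18,\frac13]$. In particular $\lambda\asymp1/(\kappa\tau)$. Put
$$\beta=1-\mu,\qquad\theta=\min\{\beta,\lambda/\beta\},\qquad\rho=\min\{\sqrt\lambda,\beta/\sqrt\kappa\}.$$
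Then $\operatorname{dist}(U_0)\le c\rho$, $\theta\le\sqrt\lambda$ and $\rho\le\sqrt{\beta\theta}$.

We drop the iteration index and mark the next iterate by $+$. We maintain a representation
$$v:=U-Z=(\mathcal A^\dagger(p)+\Xi)Z,$$
starting from $p=0$ and $\Xi=0$. Define
$$d=\operatorname{dist}(U),\quad a=\operatorname{dist}(Z),\quad\xi=\sqrt\kappa\,|\Xi|,\quad e=\mathcal A(ZZ^\top-X^\star),\quad w=p+e.$$
The induction hypothesis is
$$d,\ |p|,\ \xi\le\varepsilon\rho,\tag{10}$$
where $\varepsilon$ is a small absolute constant. No implicit constant below depends on $\varepsilon$.

Under (10) we have $\|Z\|_2^2\le\frac25$, $|v|\le|p|+\xi$, $|a-d|\le|v|$ and $|e|\le2a$. So $a$, $|v|$, $|e|$ and $|w|$ are all $O(\varepsilon\rho)$.

Let $x=x(Z)$. Since $e=2\mathcal A(xU^{\star\top})+\mathcal A(xx^\top)$, Lemma 2 gives $|q(x)|\le\sqrt{2/\lambda}\,a\le1$ and
$$|e|\ge\langle q(x),e\rangle\ge2a^2-|q(x)|a^2\ge a^2.\tag{11}$$

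**Step 1: updating the representation.** Let $G=\mathcal A^\dagger(e)$, $S=\mathcal A^\dagger(w)$ and $T=G+\mu(S+\Xi)$. By (1),
$$Z_+=(I-T)Z,\qquad U_+-Z_+=\mu(S+\Xi)(I-T)^{-1}Z_+ .$$
The resolvent identity gives
$$(S+\Xi)(I-T)^{-1}=S+\mu S^2(I-\mu S)^{-1}+\Xi+N,\qquad|N|\lesssim\varepsilon\rho\,(|e|+|\Xi|).$$
The second term on the right is symmetric. By Lemma 1, it acts on $Z_+$ as some $\mathcal A^\dagger(\pi)$ with $|\pi|\lesssim\sqrt\kappa|w|^2\lesssim\varepsilon\beta|w|$.

Set $p_+=\mu(w+\pi)$ and $\Xi_+=\mu(\Xi+N)$. Then
$$|p_+|\le(1-\tfrac\beta2)|w|,\qquad|p_+-w|\le2\beta|w|,\qquad\xi_+\le(1-\tfrac\beta2)\xi+C\varepsilon\beta|e|.$$
By convexity of the square,
$$\xi_+^2-\xi^2\le-\tfrac\beta2\xi^2+C\varepsilon^2\beta|e|^2.\tag{12}$$
The quantities $|T|$, $d_+$, $a_+$, $|p_+|$ and $\xi_+$ are also $O(\varepsilon\rho)$.

**Step 2: the distance.** Let $P=U^\star R$ be the solution nearest to $U$, and put $\Delta=Z-P$. Then $d=|\Delta+v|$ and $d_+\le|\Delta-GZ|$, so
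$$d_+^2-d^2\le-2\langle\Delta,(S+\Xi)Z\rangle+\tfrac25|e|^2-|v|^2.$$
We use the identities
$$2\operatorname{sym}(\Delta Z^\top)=ZZ^\top-X^\star+\Delta\Delta^\top,\qquad2\langle w,e\rangle=|w|^2-|p|^2+|e|^2.$$
For $\mathcal E=d^2+\frac12|p|^2$ they yield
$$\mathcal E_+-\mathcal E\le-\tfrac1{10}|e|^2-|v|^2-\tfrac\beta4|w|^2+|w||\Delta|^2+2|\Xi||\Delta Z^\top|.$$

We have $|\Delta|\le a+2|v|$, so $|\Delta|^2\lesssim|e|+|v|$ by (11). Since $U^\top P$ is symmetric, $\operatorname{skew}(Z^\top\Delta)=\operatorname{skew}(v^\top P)$. Identity (3) therefore gives $|\Delta Z^\top|\lesssim\sqrt\kappa|e|+|v|$. Hence
$$\mathcal E_+-\mathcal E\le-\tfrac1{10}|e|^2-|v|^2-\tfrac\beta4|w|^2+C\big(|w|a^2+|w||v|^2+\xi|e|+\xi|v|\big).\tag{13}$$

**Step 3: a cross term.** Let $\chi=\langle q(x),p\rangle$. Then
$$\chi_+-\chi=\langle q(x),e\rangle+\langle q(x),p_+-w\rangle+\langle q(x_+)-q(x),p_+\rangle.$$
Using (11), Step 1, and Lemma 3 with $t=e+\mu w$,
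$$\chi_+-\chi\ge a^2-C\beta\lambda^{-1/2}a|w|-C(|w|+|e|+\xi)|w|.$$
Since $\theta\beta^2/\lambda\le\beta$ and $\theta\le\beta\le1$, Young's inequality gives
$$\theta(\chi_+-\chi)\ge\tfrac\theta2a^2-C(\beta|w|^2+|e|^2+\xi^2).\tag{14}$$

**Step 4: the Lyapunov function.** For a small absolute constant $b$, put
$$\Psi=\mathcal E+\frac{\xi^2}{\varepsilon\beta},\qquad\Phi=\Psi-b\theta\chi,\qquad D=|e|^2+|v|^2+\beta|w|^2+\frac{\xi^2}\varepsilon+\theta a^2.$$
We have $\theta|\chi|\le\sqrt2(d+|p|+\xi)|p|$. So $\Psi/2\le\Phi\le2\Psi$, and the same holds at the next iterate.

Fix $b$ small enough that the error terms from (14) are absorbed. Combining (12), (13) and (14) gives
$$\Phi_+-\Phi\le-\tfrac b2D+C\big(|w|a^2+|w||v|^2+\xi|e|+\xi|v|+\varepsilon|e|^2\big).$$
The bracket is $O(\sqrt\varepsilon D)$, because $\xi\le\sqrt{\varepsilon D}$, $|w|\lesssim\varepsilon$, and
$$|w|a^2\lesssim\varepsilon\sqrt{\beta\theta}\,|w|a\le\varepsilon D.$$
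Also $\theta\Phi\lesssim D$, since $d\le a+|v|$ and $|p|\le|w|+|e|$. For small $\varepsilon$ we conclude that $\Phi_+\le(1-c_1\theta)\Phi$, with $c_1>0$ absolute.

Initially $\Phi=\operatorname{dist}(U_0)^2$. Thus $d_+$, $|p_+|$ and $\xi_+$ are at most $2\operatorname{dist}(U_0)$, which closes the induction (10) when $c\le\varepsilon/2$. Finally,
$$\operatorname{dist}(U_i)^2\le2(1-c_1\theta)^i\operatorname{dist}(U_0)^2 .$$
This is the claim, after decreasing $c$. ∎

## C. Detailed proofs of Theorem 2 and Corollary 1

Put $\gamma=2\nu\sqrt{1+\delta}$ and $R=100\nu/(\delta\sqrt\kappa)$. Choose $\alpha\in(0,\delta)$ so that $\zeta=\sqrt{1-\alpha^2}\ne\frac12$ and
$$16\gamma\zeta/\alpha<R.\tag{15}$$
This is possible: at $\alpha=\delta$ the left side equals $32(1+\delta)^{3/2}\nu/(\delta\sqrt\kappa)$, and $32\cdot2^{3/2}<100$.

**Step 1: the base instance.** Take $n=2$, $r=1$ and $U^\star=e_1$.

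If $\delta\le\frac12$, let $\mathcal Q_0(E)=\|E\|_F^2$ and $\bar u=-e_1$.

If $\delta>\frac12$, pick $s\in(\frac12,\delta)$ and let
$$\mathcal Q_0(E)=E_{11}^2+E_{22}^2+2sE_{11}E_{22}+2(1+s)E_{12}^2,\qquad\bar u=\sqrt s\,e_2 .$$
This form has spectrum $\{1-s,1+s\}$. At $\bar u$ we have $E=\operatorname{diag}(-1,s)$ and $G=\operatorname{diag}(s^2-1,0)$. By (4), $\bar u$ is critical with Hessian $\operatorname{diag}((1+s)(2s-1),\,2s)\succ0$.

In both cases $\{\bar u\}$ is a trap. Fix the matrices $B_1,\dots,B_\ell$ given by Lemma 6. Then fix $\alpha_0>0$ so small that the form
$$\mathcal Q_0(E)+\sum_k\big(\alpha_0\langle B_k,E\rangle+\zeta s_k\big)^2\tag{16}$$
on $\mathbb S^2\oplus\mathbb R^\ell$ has spectrum in $(1-\delta,1+\delta)$. This is possible because $\zeta^2\in(1-\delta,1)$.

**Step 2: the cascade.** Call an instance *$j$-driven with amplitude $\mathbf c$* if the solution from $U^\star$ with force $A_j^2\sum_kc_k\cos(\omega_kt)B_k$ is captured by its distinguished trap. For large $N$, the base instance is $N$-driven with $\mathbf c=4^N(1,\dots,1)$.

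We add one stage for each $j=N,N-1,\dots,0$. The first has coupling $\alpha_0$, and all the others have coupling $\alpha$. Given a $j$-driven instance, and with the constant $\Gamma$ of the stage being added, define
$$a_0=\sqrt{|\mathbf c|/\Gamma},\qquad a_k=\frac{c_k}{\Gamma a_0},\qquad L_j=|\mathbf a|=\sqrt{2|\mathbf c|/\Gamma}.$$

If $j\ge1$, apply Lemma 8 with
$$b_k=0,\qquad\varphi_k=\tfrac\gamma2(2^j-1)a_kA_{j-1}^2e^{\mathrm i\omega_kt}.$$
By (6), $\psi_k=a_kA_je^{\mathrm i\omega_kt}$, so $H$ is the required force. The new instance is $(j-1)$-driven, with matrices $B'_k$, frequencies $\Omega+\omega_k$ and amplitude $\gamma(2^j-1)\mathbf a$.

If $j=0$, apply Lemma 8 with $b_k=a_k$ and $\varphi_k=0$. Now $\psi_k=\mathrm ia_kA_0e^{\mathrm i\omega_kt}$, and $H$ is again the required force. We obtain an instance, with loss $\tilde F$ and solution $\tilde U^\star$, whose *unforced* flow from a point $\tilde U_0$ is captured by the lifted trap. Expanding $W_0$ gives
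$$\|\tilde U_0-\tilde U^\star\|_F=L_0/\sqrt2+O(1/\Omega).$$

**Step 3: the initial distance and the RIP constant.** Now let $\Gamma=\alpha/(2\sqrt2\,\zeta)$ and $\hat L_j=\Gamma L_j/(2\gamma)$. Step 2 gives
$$\hat L_{j-1}^2\le2^j\hat L_j\quad(1\le j\le N),\qquad\hat L_N=O(2^N),$$
with an implicit constant independent of $N$. Therefore
$$\log_2\hat L_0\le\sum_{j=1}^Nj2^{-j}+2^{-N}\log_2\hat L_N\le2+o(1).$$
Hence $L_0/\sqrt2\le(16+o(1))\gamma\zeta/\alpha$. The amplitudes do not depend on the values of $\Omega$. By (15), we may fix $N$, and then choose these values in order, so that $\|\tilde U_0-\tilde U^\star\|_F<R$.

Without the terms $2\omega_k/\Omega$, the final quadratic form is an orthogonal sum of three kinds of blocks:

- the form (16);
- two-dimensional forms $u^2+(\alpha u+\zeta v)^2$, each pairing one $B'_k$ with one $S_k$ of the next stage, with eigenvalues $1\pm\alpha$;
- the identity.

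Its spectrum thus lies in a fixed compact subset of $(1-\delta,1+\delta)$. The omitted terms form a diagonal perturbation. We can make it arbitrarily small, since each $\Omega$ is chosen after its own $\omega_k$. So the instance has RIP constant $\delta$. Taking every $\Omega\ge\sqrt2$ ensures $\sigma_r=1$.

**Step 4: from the flow to the algorithm.** Append one more row and column, with solution $U^\star=\tilde U^\star\oplus\sqrt\tau$, and measure all new entries isometrically. For large $\tau$ we have $\sigma_1=\tau$, and traps lift by the computation in Lemma 7.

The affine space $\{\tilde U\oplus\sqrt\tau\}$ is invariant under (1). On it the loss is $\tilde F$, which is coercive and independent of $\tau$. For all $U_0$ within distance $R$ of $U^\star$, rule (2) gives $\eta^{-1}=(4+o(1))(1+\delta)\tau$. Hence $(1-\mu)/\sqrt\eta\to\gamma$ as $\tau\to\infty$.

With $P_i=(U_i-U_{i-1})/\sqrt\eta$ and $P_0=0$, recursion (1) reads
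$$P_{i+1}=\mu P_i-\sqrt\eta\,\nabla F(U_i+\mu\sqrt\eta P_i),\qquad U_{i+1}=U_i+\sqrt\eta\,P_{i+1}.$$
On the invariant space this is a consistent one-step scheme for the unforced flow, with time step $\sqrt\eta$. It converges to that flow on bounded time intervals.

To control infinite time, suppose $-\Lambda I\preceq\nabla^2F\preceq\eta^{-1}I$ on the triangle with vertices $U_i,Z_i,U_{i+1}$. Adding the two Taylor inequalities at $Z_i$ gives
$$F(U_{i+1})+\tfrac12\|P_{i+1}\|_F^2\le F(U_i)+\tfrac12\mu^2(1+\eta\Lambda)\|P_i\|_F^2.\tag{17}$$

Apply this to $\tilde F$, for starting points within distance $R$ of $\tilde U^\star$. As long as the energy has not increased, $U_i$ and $P_i$ are bounded independently of $\tau$, and the next triangle has diameter $O(\sqrt\eta)$. So $\Lambda$ is independent of $\tau$. For large $\tau$ we have $\mu^2(1+\eta\Lambda)<1$, because $1-\mu\asymp\sqrt\eta$. By induction the energy never increases. Summing (17) gives $P_i\to0$, and then $\nabla\tilde F(U_i)\to0$.

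Surround the trap by a thin closed shell that encloses no other critical point and on which $\tilde F$ exceeds its value on the trap. At some finite time, the flow from $\tilde U_0$ is enclosed by the shell, with energy below the minimum of $\tilde F$ on it. For large $\tau$ the same holds for the iterates, whose steps are too short to jump over the shell. So the iterates from $\tilde U_0\oplus\sqrt\tau$ are captured.

**Step 5: conclusion.** Fix such a $\tau$ and return to the full factor space. Near the lifted trap, and near the solution set, (4) gives
$$-\Lambda I\preceq\nabla^2F\preceq3(1+\delta)\tau I\preceq\eta^{-1}I,$$
with $\Lambda$ as small as we wish. By (17), each of these traps captures all states $(U_i,P_i)$ close enough to it, uniformly over the step sizes in question. The step size and each iterate depend continuously on $U_0$. So, within the ball $\|U_0-U^\star\|_F<R$, the starting points captured by each trap form an open set.

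If $\delta>\frac12$, the lifted trap consists of local minimizers whose error matrix has leading block $\operatorname{diag}(-1,s)$. This proves $ii)$, and hence $i)$, in that range.

If $\delta\le\frac12$, the lifted trap is $U^\star\operatorname{diag}(-1,1,\dots,1)\cdot SO(r)$, the other component of the solution set. The two endpoints of the segment from $U^\star$ to $\tilde U_0\oplus\sqrt\tau$ are captured by different components. By connectedness, some point of the segment is captured by neither.

The segment lies in the invariant space, so the run from this point has $U_{i+1}-U_i\to0$. The two components are disjoint compact sets. Hence $\operatorname{dist}(U_i)\not\to0$, that is, $U_iU_i^\top\not\to X^\star$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Theorems 1 and 2 give everything except $\varrho\le3/\sqrt\kappa$. For this, take
$$\mathcal Q(E)=E_{11}^2+E_{22}^2+\big(\delta E_{22}+\sqrt{2(1-\delta^2)}\,E_{12}\big)^2,$$
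which has spectrum $\{1,1\pm\delta\}$. Let $\phi\in(0,\pi/2)$ satisfy $\tan\phi=\sqrt{2(1-\delta^2)}/\delta$, and put $u^\star=(\cos\phi,-\sin\phi)$ and $u=(\cos\phi,0)$.

At $u$ the last square vanishes, so $G=\operatorname{diag}(0,-\sin^2\phi)$ and $Gu=0$. Thus $u$ is a non-optimal fixed point of (1) for every $\mu$, and
$$\operatorname{dist}(u)^2=\sin^2\phi\le2(1-\delta^2)\le8/\kappa .$$
Appending an entry $\sqrt\tau$ as in Step 4, with $\tau\ge\max\{1,\nu^2\}$, realizes the given $\nu$. ∎
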